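# On Learning the Spectrum of a Non-Symmetric Integral Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods for directed graphs and non-reversible random walks use the eigenvalues of a non-symmetric kernel matrix in place of those of an integral operator. We determine how accurate this substitution is in the worst case, given $n$ independent points. There are two groups of results.

1. Over measurable kernels with $|W|\le1$, the largest expected Hausdorff distance between the two spectra is $(1+o(1))/\sqrt{\log n}$. For the best possible estimator, the constant $1$ becomes exactly $1/2$ for the spectral radius, and lies between $0.5$ and $0.55$ for the whole spectrum. For $\alpha$-Hölder kernels on $[0,1]^d$ the minimax rate is $(\log n)^{-1/2-\alpha/d}$, and the kernel matrix attains it with multiplicities.
2. The same rates are optimal for the Laplacian of a directed graph with weights between $1/3$ and $1$. For the Perron eigenvalue of kernels with $0\le W\le1$, the worst-case error is $(1+o(1))/\log n$ for the kernel matrix and half of that for the best estimator.

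The minimax lower bounds use examples that depend on $n$. We also give one fixed kernel for which the error is logarithmic, and find its exact asymptotics.

**Keywords:** spectral convergence, non-self-adjoint operators, directed graphs, pseudospectra, minimax estimation

## 1. Introduction

A spectral algorithm computes eigenvalues of a matrix with entries $W(x_i,x_j)/n$, and its output is read as a statement about the integral operator with kernel $W$. To justify this, one must know how many points are needed before the two spectra are close. Citation networks, tournaments and non-reversible dynamics all lead to kernels with $W(x,y)\ne W(y,x)$. This paper answers the question for such kernels.

Most earlier work concerns symmetric kernels. Koltchinskii and Giné (2000) prove convergence of the spectrum for square integrable kernels, and von Luxburg et al. (2008) prove consistency of spectral clustering. Rosasco, Belkin and De Vito (2010) extend the matrix and the operator to a common reproducing kernel Hilbert space, where a concentration inequality gives bounds of order $n^{-1/2}$. For bounded symmetric matrices, random principal submatrices achieve this order up to logarithms (Swartworth and Woodruff, 2025). Dias (2026) and Divol (2026) treat graph Laplacians with discontinuous weights.

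Our starting point is the non-self-adjoint part of Rosasco et al. (2010). Their weights are symmetric, but their extended operators are not self-adjoint. The constants and sample size thresholds in their Propositions 21 and 22 therefore depend on the norm of an unknown resolvent. We ask what guarantee remains when the weights themselves are not symmetric and no such norm may be assumed.

A second body of work studies non-normal operators. Perturbation bounds for their spectra are given by Henrici (1962), Gil' (2003), Bandtlow (2004) and Bandtlow and Güven (2015); see also Trefethen and Embree (2005). Davies and Hager (2009) and Guionnet et al. (2014) describe the effect of adding independent noise to the entries of a matrix. Grebík et al. (2025) show that spectra converge along convergent sequences of dense directed graphs. Sampling is a special perturbation: the sampled matrix of a Volterra kernel, for instance, has exactly the right spectrum, although the operator is very ill conditioned. To our knowledge, neither the worst-case sampling error nor the minimax rate was known.

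Our results have two parts. In the first, the kernel is only bounded. The worst-case error of the kernel matrix is then asymptotic to $1/\sqrt{\log n}$, and estimating the spectral radius to expected accuracy $\varepsilon$ by the best method takes
$$n=\exp\Big(\frac{1+o(1)}{4\varepsilon^2}\Big)$$
points. Dropping symmetry thus changes the sample size from polynomial to exponential in $1/\varepsilon$. The eigenvalues of the kernel matrix are not asymptotically minimax, since a shrunken pseudospectrum does better. Hölder smoothness changes only the power of the logarithm. The exact constants rest on a construction of nilpotent matrices with bounded entries whose resolvents grow at the largest exponential rate that the Hilbert–Schmidt norm allows.

In the second part the kernel is nonnegative. This does not improve the rate for the spectrum of the graph Laplacian. It does improve the rate for the Perron eigenvalue, to $1/\log n$, again with exact constants. We do not identify the exact minimax constant for the whole spectrum, nor the constants in the bounds with multiplicities or smoothness.

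Section 2 contains the notation and two perturbation lemmas. Section 3 treats bounded and smooth kernels, and Section 4 treats directed graphs. The two constructions used for lower bounds are in Appendix A.

## 2. Notation and preliminaries

### 2.1 Operator theory

Let $A$ be a compact operator on a complex Hilbert space. We write $s_1(A)\ge s_2(A)\ge\cdots$ for its singular values, and $\|A\|$, $\|A\|_{HS}$, $\|A\|_{TC}$ for its operator, Hilbert–Schmidt and trace norms. The set $\Sigma(A)$ is the spectrum together with $0$, and $r(A)$ is the spectral radius. For $\lambda\ne0$ put
$$\operatorname{res}_A(\lambda)=\inf_{\|v\|=1}\|(\lambda-A)v\|.$$
This vanishes at eigenvalues and equals $\|(\lambda-A)^{-1}\|^{-1}$ elsewhere.

An *extended enumeration* lists the nonzero eigenvalues with algebraic multiplicity, together with any number of zeros. The *matching distance* $d_\infty(A,B)$ is the infimum of $\sup_j|\alpha_j-\beta_j|$ over extended enumerations for $A$ and $B$. If $d_H$ denotes the Hausdorff distance, then
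$$|r(A)-r(B)|\le d_H(\Sigma(A),\Sigma(B))\le d_\infty(A,B).$$

We use two standard inequalities for a finite rank operator $X$ (Gohberg and Krein, 1969):
$$|\det(I-X)|\le\exp\big(-\operatorname{Re}\operatorname{Tr}X+\tfrac12\|X\|_{HS}^2\big),\tag{1}$$
$$|\det(I-X)|\le\min\{1,\operatorname{res}_X(1)\}\prod_j(1+s_j(X)).\tag{2}$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Kernels and estimators

Let $x_1,\dots,x_n$ be independent points from a probability space $(X,\rho)$, with empirical measure $\rho_n$. For a bounded measurable $W:X\times X\to\mathbb C$, define
$$(Lu)(x)=\int W(x,y)u(y)\,d\rho(y),\qquad \mathbf K_{ij}=\frac1nW(x_i,x_j),$$
where $L$ acts on $L^2(X,\rho)$. If $W(x,y)=f(x)^Tg(y)$ with bounded $\ell_2$-valued $f$ and $g$, then $L$ and $\mathbf K$ have the same nonzero eigenvalues as, respectively,
$$\int gf^T\,d\rho\qquad\text{and}\qquad\int gf^T\,d\rho_n.\tag{3}$$

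An *estimator* is a measurable function of $\mathbf K$. Our lower bounds also hold for estimators that know $W$ and the sample points. They use Le Cam's two-point inequality: if two laws of the sample have total variation distance at most $\delta$, and their targets are at distance $\Delta$, then every estimator has expected error at least $(1-\delta)\Delta/2$ under one of them.

### 2.3 Perturbation theory

With only the conclusion $|u|\le1$, the next lemma is the Carleman-type bound found in Gil' (2003) and Bandtlow (2004). The second conclusion restricts the direction in which the eigenvalue can lie.

**Lemma 1** *Let $\|A\|_{HS}\le1$, $\ell>0$ and $\lambda\neq0$. If $\operatorname{res}_A(\lambda)<\ell\exp(-\frac12-\frac1{2\ell^2})$, then there is $\sigma\in\Sigma(A)$ such that $u=(\lambda-\sigma)/\ell$ satisfies*
$$|u|\le1,\qquad |\sigma/\ell|^2\le|u|^2-1-\log|u|^2.\tag{4}$$

**Proof** The points $\sigma$ satisfying (4) form a compact set $\Omega$ containing $\lambda$. Suppose that $\Sigma(A)$ avoids $\Omega$.

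First let $A$ be a matrix, in upper triangular form with diagonal entries $\sigma_j$. Solve $(\lambda-A)v=w$ with $\|w\|=1$, and put
$$y_j=\ell^2|w_j|^2+\sum_{i>j}|A_{ji}|^2,\qquad S_j=\ell^{-2}+\sum_{i\ge j}|v_i|^2.$$
Row $j$ and the Cauchy–Schwarz inequality give $|\lambda-\sigma_j|^2|v_j|^2\le y_jS_{j+1}$. With $u_j=(\lambda-\sigma_j)/\ell$, it follows that
$$\log\frac{S_j}{S_{j+1}}\le\log\Big(1+\frac{y_j}{\ell^2|u_j|^2}\Big)\le\frac{y_j+|\sigma_j|^2}{\ell^2}.$$
The last step is clear when $|u_j|\ge1$. Otherwise the middle term is at most $-\log|u_j|^2+|u_j|^2+y_j/\ell^2-1$, and we use $\sigma_j\notin\Omega$. Summing over $j$ gives $\log(\ell^2\|v\|^2)\le1+\ell^{-2}$. Thus $\operatorname{res}_A(\lambda)\ge\ell\exp(-\frac12-\frac1{2\ell^2})$.

In general, take finite-dimensional compressions converging to $A$ in norm. By upper semicontinuity their spectra eventually avoid $\Omega$, so the same inequality holds in the limit. This contradicts the hypothesis. ■

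To keep track of multiplicities we bound the diameter of a path of approximate eigenvalues. The use of Chebyshev's bound along such a path comes from the matrix case (Bhatia et al., 1990).

**Lemma 2** *Let $s_j(A)\le bj^{-\beta}$ for all $j$, where $b,\beta>0$. Let $|\lambda_0|=r\in(0,2]$ and $\theta\in(0,1]$. If $\operatorname{res}_A(\lambda)\le\theta|\lambda|$ on a path $\Gamma$ in the disc $|\lambda-\lambda_0|\le r/4$, then*
$$\operatorname{diam}\Gamma\le Cr\,\theta^{\,c\,r^{1/\beta}},$$
*where $c$ and $C$ depend only on $b$ and $\beta$.*

**Proof** Let $F$ be the part of the singular value decomposition of $A$ with singular values above $r/4$. Its rank is at most $k=(4b/r)^{1/\beta}$. For $|\lambda|\ge r/2$ we have $\|(\lambda-A+F)^{-1}\|\le4/r$, and we set
$$h=\det\big(I-(\lambda-A+F)^{-1}F\big).$$
The product in (2) is at most $\prod_{j\le k}2(k/j)^\beta\le e^q$, where $q=Cr^{-1/\beta}\ge1$. As a function of $\zeta=r/(2\lambda)$, $h$ is holomorphic on the unit disc, with $h(0)=1$ and $|h|\le e^q$.

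Write $\delta=\operatorname{diam}\Gamma$. The image $\Gamma'$ of $\Gamma$ lies in $|\zeta|\le2/3$ and has diameter at least $\delta/(4r)$. By (2), $|h|\le5e^q\theta$ on $\Gamma'$.

By Jensen's formula, $h$ has at most $6q$ zeros $\zeta_i$ in $|\zeta|<5/6$. Divide $h$ by their Blaschke product for this disc, and apply Harnack's inequality to $q$ minus the logarithm of the modulus of the quotient. This gives
$$|h(\zeta)|\ge e^{-8q}\prod_i\frac{|\zeta-\zeta_i|}2,\qquad|\zeta|\le2/3.$$
On a path of diameter $D$, a monic polynomial of degree $\nu$ has maximum modulus at least $(D/4)^\nu$: project onto a line and use Chebyshev's bound. Hence $e^{-8q}(\delta/32r)^{6q}\le5e^q\theta$, which is the claim. ■

## 3. Integral Operators defined by a Bounded Kernel

Except in Section 3.5, we assume throughout this section that $|W|\le1$. In particular $\|L\|_{HS}\le1$ and $\|\mathbf K\|_{HS}\le1$. Our main result is the following.

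**Theorem 3** *Let the suprema range over all probability spaces and all measurable kernels with $|W|\le1$, and the infima over all estimators. As $n\to\infty$,*
$$\sup\mathbb E\,d_H(\Sigma(\mathbf K),\Sigma(L))=\frac{1+o(1)}{\sqrt{\log n}},\qquad \sup\mathbb E\,|r(\mathbf K)-r(L)|=\frac{1+o(1)}{\sqrt{\log n}},$$
$$\inf_{\hat r}\sup\mathbb E\,|\hat r-r(L)|=\frac{1+o(1)}{2\sqrt{\log n}},$$
$$\frac{0.5-o(1)}{\sqrt{\log n}}\le\inf_{\hat\Sigma}\sup\mathbb E\,d_H(\hat\Sigma,\Sigma(L))\le\frac{0.55+o(1)}{\sqrt{\log n}}.$$
*The same statements hold if the kernels are required to be real.*

The upper bounds are proved in Section 3.2 and the lower bounds in Section 3.3.

### 3.1 Extension operators

Following Rosasco et al. (2010), we move $\mathbf K$ and $L$ to one auxiliary space. No reproducing kernel is available, so we use a direct sum. Let $Y$ be the disjoint union of $\{1,\dots,n\}$ and $X$. Let $\mu$ give mass $1/n$ to each index and equal $\rho$ on $X$. Reading the index $i$ as the point $x_i$, the kernel $W$ defines an integral operator $M$ on $L^2(Y,\mu)=\mathbb C^n\oplus L^2(X,\rho)$, with $\|M\|\le2$.

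Let $Q_1$ and $Q_0$ be the projections onto the first and second summand, and put $A_t=M(tQ_1+(1-t)Q_0)$ for $0\le t\le1$. Then
$$A_0=\begin{pmatrix}0&*\\0&L\end{pmatrix},\qquad A_1=\begin{pmatrix}\mathbf K&0\\ *&0\end{pmatrix},$$
where the starred blocks have norm at most $1$. So $A_0$ and $A_1$ have the nonzero eigenvalues of $L$ and $\mathbf K$, with multiplicities.

The difference $A_1-A_0$ is not small. As in Anselone (1971), it is enough that the products $(A_1-A_0)A_t$ be small. Their norms are at most that of $\Xi=M(Q_1-Q_0)M$.

**Lemma 4** *There is an absolute constant $C_0$ such that, with probability at least $1-2/n$,*
$$\|\Xi\|_{HS}\le\eta:=C_0\sqrt{\frac{\log n}n}.\tag{5}$$

**Proof** The kernel of $\Xi$ is $\Xi(a,a')=\int W(a,y)W(y,a')\,d(\rho_n-\rho)(y)$. Fix $a,a'\in Y$ and condition on the sample points that they name, of which there are at most two. These points contribute at most $4/n$ to the average. The other terms are independent, centered and bounded by $2$. Hoeffding's inequality gives $\mathbb E\exp(cn|\Xi(a,a')|^2)\le2$. Jensen's inequality for the probability measure $\mu\otimes\mu/4$ gives $\mathbb E\exp(cn\|\Xi\|_{HS}^2/4)\le2$. Now apply Markov's inequality. ■

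**Proposition 5** *If (5) holds and $0<|\lambda|\le2$, the following facts hold.*

1. *$\operatorname{res}_L(\lambda)\le24(\operatorname{res}_{\mathbf K}(\lambda)+\eta)/|\lambda|^2$, and likewise with $L$ and $\mathbf K$ exchanged.*
2. *If $\lambda$ is an eigenvalue of some $A_t$, then $\operatorname{res}_L(\lambda)\le6\eta/|\lambda|^2$.*

**Proof** If $G=(\lambda-L)^{-1}$ exists, then $\|G\|\ge1/3$, and block inversion gives
$$\|(\lambda-A_0)^{-1}\|\le\frac{1+\|G\|}{|\lambda|}+\|G\|\le\frac{6\|G\|}{|\lambda|}.$$
So in all cases $\operatorname{res}_L(\lambda)\le6\operatorname{res}_{A_0}(\lambda)/|\lambda|$. Next, the identity
$$\lambda-A_0=(\lambda-A_t)+\frac t\lambda\Big[(A_1-A_0)(\lambda-A_t)+(A_1-A_0)A_t\Big]$$
and the bound $\|A_1-A_0\|\le2$ give $\operatorname{res}_{A_0}(\lambda)\le(4\operatorname{res}_{A_t}(\lambda)+\eta)/|\lambda|$. This proves item 2.

For item 1, extend $v\in\mathbb C^n$ by the Nyström formula $\tilde v=\big(v,\frac1{\lambda n}\sum_jv_jW(\cdot,x_j)\big)$. Then $(\lambda-A_1)\tilde v=((\lambda-\mathbf K)v,0)$ and $\|\tilde v\|\ge\|v\|$. Hence $\operatorname{res}_{A_1}(\lambda)\le\operatorname{res}_{\mathbf K}(\lambda)$, and the first bound follows. The argument is symmetric in the two summands. ■

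### 3.2 Bounds on eigenvalues

Put $\ell=(\log n-8\log\log n)^{-1/2}$. Define a pseudospectrum of $\mathbf K$ and two estimators by
$$\Lambda=\Big\{\lambda:\ |\lambda|\ge\ell,\ \operatorname{res}_{\mathbf K}(\lambda)\le\frac{(\log n)^2}{\sqrt n}\Big\},\qquad \hat r=\max\big(\{\ell\}\cup\{|\lambda|:\lambda\in\Lambda\}\big)-\frac\ell2,$$
$$\hat\Sigma=\{z:|z|\le0.55\ell\}\cup\Big\{\lambda-\frac{\ell\lambda}{4|\lambda|}:\ \lambda\in\Lambda,\ |\lambda|\ge1.1\ell\Big\}.$$

**Theorem 6** *Let $|W|\le1$ and let $n$ exceed an absolute constant. With probability at least $1-2/n$,*
$$d_H(\Sigma(\mathbf K),\Sigma(L))\le\ell,\qquad|\hat r-r(L)|\le\ell/2,\qquad d_H(\hat\Sigma,\Sigma(L))\le0.55\ell.$$

**Proof** Assume (5). The set $\Lambda$ lies in $|\lambda|\le2$. By Proposition 5, it contains all eigenvalues of $L$ and $\mathbf K$ of modulus at least $\ell$, and $\operatorname{res}_L\le48(\log n)^3/\sqrt n$ on $\Lambda$. The threshold in Lemma 1 is at least $(\log n)^{7/2}/(2\sqrt n)$. So that lemma applies to both $L$ and $\mathbf K$ at every point of $\Lambda$, and every such point is within $\ell$ of both spectra. This gives the first bound. It also gives $r(L)\le\hat r+\ell/2\le r(L)+\ell$, which is the second.

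Every point of $\Sigma(L)$ is within $0.55\ell$ of $\hat\Sigma$, and the disc in $\hat\Sigma$ is within $0.55\ell$ of $0$. It remains to consider $\lambda\in\Lambda$ with $|\lambda|\ge1.1\ell$. After a rotation, $\lambda=x\ell$ with $x\ge1.1$. Take $\sigma\in\Sigma(L)$ and $u$ from Lemma 1, and let $t=\operatorname{Re}u$. Then (4) gives
$$|u|^2\le e^{2xt-x^2-1}\le e^{2.2t-2.21}.$$
The inequality $t^2\le e^{2.2t-2.21}$ fails for $t\le-0.26$. It also fails on $[0.8,1]$, because the concave function $2\log t-2.2t+2.21$ is positive at both endpoints. So $-0.26\le t\le0.8$. By convexity it suffices to check these two endpoints in the bound
$$|u-\tfrac14|^2\le e^{2.2t-2.21}-\tfrac t2+\tfrac1{16}<0.301<0.55^2.$$
Thus $\sigma$ is within $0.55\ell$ of $\lambda-\ell/4$. ■

All three errors are bounded by a constant when (5) fails, so the upper bounds of Theorem 3 follow.

### 3.3 Lower bounds

Lemma 1 uses only the Hilbert–Schmidt norm. The next result shows that its exponent cannot be improved under the much stronger requirement of bounded entries. The proof is in Appendix A.

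**Proposition 7** *For every $\varepsilon>0$ and all large $R$, there is a nilpotent $m\times m$ matrix $W_0$, with $m\le R^2$ and entries in $[-1,1]$, such that*
$$\big\|(I-\sqrt R\,W_0/m)^{-1}\big\|\ge e^{(1-\varepsilon)R/2}.$$

We add two points whose effects cancel under $\rho$ but not in a sample.

**Proof [of the lower bounds in Theorem 3]** Fix $\varepsilon\in(0,1/10)$, define $R$ by $n=e^{(1-4\varepsilon)R}$, and take $W_0$ from Proposition 7. Put
$$B=(1-\varepsilon)W_0/m,\qquad z_0=\sqrt R/(1-\varepsilon),\qquad G(z)=(I-zB)^{-1}.$$
The matrix $z_0G(z_0)W_0$ equals $\frac m{1-\varepsilon}(G(z_0)-I)$. So it has an entry $\omega$, in some position $(a,b)$, with $|\omega|\ge e^{(1-\varepsilon)R/2}-1$.

On $X=\{1,\dots,m,+,-\}$ let $W(x,y)=f(x)^Tg(y)$, where
$$f(i)=e_i,\quad f(\pm)=\pm e_a,\qquad g(i)=W_0e_i,\quad g(\pm)=W_0e_b.$$
This kernel is real and bounded by $1$. For a distribution $\pi$ on $X$, the matrix in (3) is
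$$B_\pi=W_0\big(\operatorname{diag}(\pi_1,\dots,\pi_m)+(\pi_+-\pi_-)e_be_a^T\big).$$
Let $\rho_i=(1-\varepsilon)/m$ for $i\le m$ and $\rho_\pm=\varepsilon/2$. Then $B_\rho=B$, so $\Sigma(L)=\{0\}$.

*Claim.* Write $E=B_\pi-B$. If $n$ is large and
$$\max_x|\pi(x)-\rho(x)|\le\frac R{\sqrt n},\qquad|\operatorname{Tr}(z_0G(z_0)E)|\ge\frac{|\omega|}{R\sqrt n},\tag{6}$$
then $r(B_\pi)\ge1/((1+\varepsilon)z_0)$.

To prove the claim, note that $\|E\|_{TC}\le R^6/\sqrt n$. Since $B$ is nilpotent,
$$h(z):=\det(I-zB_\pi)=\det(I-zG(z)E).$$
We need three facts about $h$.

First, (1) shows that for complex $|s|\le\sqrt n/R^7$ and $|z|\le2z_0$,
$$|\det(I-z(B+sE))|\le C\exp\big(R|z/z_0|^2/2\big).\tag{7}$$

Second, Cauchy's estimates in $s$ applied to (7) give
$$h(z_0)=1-\operatorname{Tr}(z_0G(z_0)E)+O\big(R^{14}e^{R/2}/n\big).$$
The remainder tends to zero, and the trace has modulus at least $e^{3\varepsilon R/2}/(2R)$. So $|h(z_0)|\ge e^{\varepsilon R}$.

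Third, apply Lemma 1 to $W_0/m$ with $|\lambda|=2/\sqrt R$ and $\ell=\sqrt{2/R}$. With the maximum principle, this gives $\|G(z)\|\le3e^{R/4}$ for $|z|\le z_0/2$. So $\|zG(z)E\|_{TC}\to0$ and $h\to1$, uniformly on that disc.

Suppose that the claim fails along a sequence of $n$. Then the functions $R^{-1}\log|h(z_0\zeta)|$ are harmonic on $|\zeta|<1+\varepsilon$. They are uniformly bounded above by (7), and they tend to zero on $|\zeta|\le1/2$. By Harnack's inequality a subsequence converges locally uniformly. Its limit is harmonic and vanishes on a disc, hence everywhere. But the values at $\zeta=1$ are at least $\varepsilon$. This proves the claim.

Now let $\pi$ be the empirical measure of a sample from $\rho$. The first condition in (6) holds with probability tending to one by Hoeffding's inequality. For the second, condition on the counts at $1,\dots,m$. The trace is then a constant plus $\omega(\pi_+-\pi_-)$. With probability tending to one, $n(\pi_+-\pi_-)$ is a sum of at least $\varepsilon n/2$ independent signs. Such a sum falls in a given interval of length $2\sqrt n/R$ with probability $o(1)$. Hence, with probability tending to one,
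$$r(\mathbf K)-r(L)\ge\Delta:=\frac{(1-\varepsilon)\sqrt{1-4\varepsilon}}{(1+\varepsilon)\sqrt{\log n}}.$$

Finally, take $\pi=\rho+(\delta_+-\delta_-)/(R\sqrt n)$. It satisfies (6), so $r(B_\pi)\ge\Delta$. Since $\chi^2(\pi,\rho)=O(1/(nR^2))$, the total variation distance between $\pi^{\otimes n}$ and $\rho^{\otimes n}$ tends to zero. Every estimator of the spectral radius or of the spectrum therefore has worst-case error at least $(1-o(1))\Delta/2$. Letting $\varepsilon\to0$ completes the proof. ■

### 3.4 Multiplicities and smooth kernels

The Hausdorff distance ignores multiplicities. The next theorem pairs the eigenvalues one by one, and shows how the error passes from polynomial to logarithmic as they get smaller. Its hypothesis always holds with $b=1$ and $\beta=1/2$.

**Theorem 8** *Let $|W|\le1$ and $s_j(L)\le bj^{-\beta}$ for all $j$. There are $c,C,C_1,n_0$, depending only on $b$ and $\beta$, such that for $n\ge n_0$ the following holds with probability at least $1-2/n$. For every matrix $\mathbf K'$ with $\|\mathbf K'-\mathbf K\|\le n^{-2/5}$, there are extended enumerations $(\sigma_j)$ for $L$ and $(\hat\sigma_j)$ for $\mathbf K'$ such that*

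1. *$|\hat\sigma_j-\sigma_j|\le C(\log n)^{-\beta}$ for all $j$;*
2. *$|\hat\sigma_j-\sigma_j|\le C|\sigma_j|\,n^{-c|\sigma_j|^{1/\beta}}$ whenever $|\sigma_j|\ge C_1(\log n)^{-\beta}$.*

**Proof** Assume (5) and put $r_*=C_1(\log n)^{-\beta}$. Deform $A_0$ to $A_1$ along $A_t$, and then $\mathbf K$ to $\mathbf K'$ along a segment. By Proposition 5, for large $n$ every eigenvalue $\lambda$ with $|\lambda|\ge r_*/2$ met on the way satisfies $\operatorname{res}_L(\lambda)<n^{-1/3}|\lambda|$. Consider the open set
$$\{\lambda:\ |\lambda|>r_*/2,\ \operatorname{res}_L(\lambda)<n^{-1/3}|\lambda|\},$$
which lies in $|\lambda|<2$. Let $U$ be a component containing a point $\lambda_0$ of modulus $r\ge r_*$.

By Lemma 2, a path in $U$ that starts at $\lambda_0$ and stays within $r/4$ of it has diameter at most $\delta(r)=Cr\,n^{-cr^{1/\beta}}$. Choose $C_1$ so that $\delta(r)\le r/8$ for $r\ge r_*$. Then no path in $U$ reaches distance $r/4$ from $\lambda_0$, so $U$ lies within $\delta(r)$ of $\lambda_0$.

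In particular $\partial U$ avoids the circle $|\lambda|=r_*/2$, and no eigenvalue meets $\partial U$ during the deformation. Thus $L$ and $\mathbf K'$ have equally many eigenvalues in $U$, and we pair them. All remaining eigenvalues have modulus less than $r_*$, and we pair them with zeros. Taking $\lambda_0=\sigma_j$ gives item 2. Item 1 follows from $\sup_r\delta(r)\le C(\log n)^{-\beta}$. ■

For $\alpha>0$, let $\mathcal W_\alpha$ be the set of real kernels on $X=[0,1]^d$ in the unit ball of the Hölder space $C^\alpha(X\times X)$. Let $\mathcal W_0$ be the set of real measurable kernels on this cube with $|W|\le1$.

**Theorem 9** *Let $\alpha\ge0$ and $\beta=\frac12+\frac\alpha d$. For large $n$, with constants depending on $\alpha$ and $d$,*
$$\sup_{W\in\mathcal W_\alpha,\ \rho}\mathbb E\,d_\infty(\mathbf K,L)\le\frac C{(\log n)^\beta},\qquad\inf_{\hat r}\sup_{W\in\mathcal W_\alpha,\ \rho}\mathbb E\,|\hat r-r(L)|\ge\frac c{(\log n)^\beta}.$$
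*The lower bound holds even if $\rho$ has a density between $1/2$ and $2$.*

**Proof** For $\alpha>0$, Taylor expansion in $x$ on cubes of side about $j^{-1/d}$ approximates $W$ uniformly within $Cj^{-\alpha/d}$ by a kernel of rank at most $Cj$. The remainder has Hilbert–Schmidt norm at most $Cj^{-\alpha/d}$, so its $j$-th singular value is at most $Cj^{-\beta}$. Hence $s_j(L)\le Cj^{-\beta}$ for every $\rho$. This also holds for $\alpha=0$, and Theorem 8 gives the upper bound. The lower bound is proved in Appendix A. ■

### 3.5 A fixed kernel

Logarithmic errors do not require a kernel designed for the sample size. It is enough to multiply a periodic Matérn kernel by a phase.

**Proposition 10** *Let $\rho$ be uniform on $\mathbb R/2\pi\mathbb Z$, let $\beta>1$, and let*
$$W(x,y)=e^{ix}\sum_{j\in\mathbb Z}a_je^{ij(x-y)},\qquad a_j=(1+j^2)^{-\beta/2}.$$
*Then $\Sigma(L)=\{0\}$, while $(\log n)^\beta\,r(\mathbf K)\to(4\beta)^\beta$ in probability.*

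**Proof** Let $c_k=\sum_ja_j\cdots a_{j+k-1}$ and $\Phi(z)=\sum_{k\ge1}c_kz^k$. If $p_k$ is the largest product of $k$ consecutive $a_j$, then $p_k\le c_k\le c_1p_{k-1}$. Stirling's formula gives $c_k^{1/k}\sim(2e/k)^\beta$. Hence both $\log\Phi(t)$ and $\log\max_kc_kt^k$ are asymptotic to $2\beta t^{1/\beta}$ as $t\to\infty$. Put $t_n=(\frac{\log n}{4\beta})^\beta$ and $\kappa(\theta)=(1-\theta^{1/\beta})/2$, so that $\Phi(\theta t_n)=n^{1/2-\kappa(\theta)+o(1)}$.

Take $f(x)=(\sqrt{a_j}e^{i(j+1)x})_j$ and $g(y)=(\sqrt{a_j}e^{-ijy})_j$, and call the two operators in (3) $T$ and $T_n$. Then $Te_j=\sqrt{a_ja_{j+1}}\,e_{j+1}$ and $\|T^k\|\le c_k$. So $T$ is trace class with spectrum $\{0\}$, and $\det(I-zT)=1$. Also $f(x)^TT^{k-1}g(x)=c_ke^{ikx}$. With $E(z)=z(I-zT)^{-1}(T_n-T)$ we get
$$\det(I-z\mathbf K)=\det(I-E(z)),\qquad\operatorname{Tr}E(z)=\frac1n\sum_l\Phi(ze^{ix_l}).$$

The statements below hold with probability tending to one. Fix $\theta\in(1/2,1)$. Since $\mathbb E\|T_n-T\|_{HS}^2=O(1/n)$, we have $\|E(z)\|_{HS}\le n^{-\kappa(\theta)+o(1)}$ on $|z|\le\theta t_n$. So $r(\mathbf K)\le1/(\theta t_n)$, which gives the upper bound as $\theta\to1$. On the same disc,
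$$F(z):=-\log\det(I-z\mathbf K)=\operatorname{Tr}E(z)+O(\|E(z)\|_{HS}^2).$$
Bounding the trace term by term gives $\mathbb E\sup_{|z|\le t}|\operatorname{Tr}E(z)|\le\Phi(t)/\sqrt n$. Hence $|F|\le n^{-\kappa(1/2)+o(1)}$ on $|z|\le t_n/2$.

The variable $\operatorname{Re}\Phi(\theta t_ne^{ix})$ is centered, and its standard deviation and its maximum modulus are both $n^{1/2-\kappa(\theta)+o(1)}$. The Berry–Esseen theorem therefore gives
$$|F(\theta t_n)|\ge n^{-\kappa(\theta)-o(1)}.\tag{8}$$

Suppose that $r(\mathbf K)\le1/((1+2\varepsilon)t_n)$. Then $F$ is holomorphic on $|z|\le(1+\varepsilon)t_n$, where $|F(z)|\le|z\operatorname{Tr}\mathbf K|+C_\varepsilon|z|^2\|\mathbf K\|_{HS}^2=n^{o(1)}$. Hadamard's three-circle theorem gives $|F|\le n^{-c}$ on $|z|\le t_n$, with $c>0$ depending only on $\varepsilon$ and $\beta$. This contradicts (8) if $\theta$ is chosen with $\kappa(\theta)<c$. ■

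## 4. Directed Graphs

We now assume $0\le W\le1$, so that $\mathbf K$ is the weight matrix of a directed graph on the sample.

### 4.1 The directed graph Laplacian

Let $D(x)=\int W(x,y)\,d\rho(y)$ be the out-degree, and let $\mathbf D$ be the diagonal matrix of row sums of $\mathbf K$. The population and empirical Laplacians are $I-P$ and $I-\mathbf P$, where $P=D^{-1}L$ and $\mathbf P=\mathbf D^{-1}\mathbf K$. These are the operators of Rosasco et al. (2010), with the symmetry of $W$ removed.

**Theorem 11** *The following facts hold for large $n$.*

1. *Let $0\le W\le1$, $D\ge c_0>0$ and $s_j(L)\le bj^{-\beta}$. With probability at least $1-3/n$, $d_\infty(\mathbf P,P)\le C(\log n)^{-\beta}$. The constant and the threshold on $n$ depend only on $b,\beta,c_0$.*
2. *Over all $\rho$ and all $W\in\mathcal W_\alpha$ with $W\ge1/3$, the minimax expected Hausdorff error for $\Sigma(P)$ is of order $(\log n)^{-1/2-\alpha/d}$.*

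**Proof** The kernel $c_0W(x,y)/D(x)$ is bounded by $1$, and the singular values of its operator $c_0P$ are at most those of $L$. By Hoeffding's inequality, $\max_i|\mathbf D_{ii}-D(x_i)|\le C\sqrt{(\log n)/n}$ with probability at least $1-1/n$. Then $c_0\mathbf P$ is within $n^{-2/5}$ of the matrix of this kernel. Theorem 8 gives item 1, and the upper bound in item 2 follows as in Theorem 9.

The kernel $V\in\mathcal W_\alpha$ built in Appendix A for Theorem 9 has zero row and column integrals under both distributions used there. For $W=(2+V)/3$ the degree is $2/3$, and $P$ has kernel $1+V/2$. Its spectrum consists of $1$ and half the spectrum of the operator with kernel $V$. So the same two distributions give the lower bound. ■

### 4.2 The Perron eigenvalue

**Theorem 12** *Let the suprema range over all probability spaces and all measurable kernels with $0\le W\le1$. Then*
$$\sup\mathbb E\,|r(\mathbf K)-r(L)|=\frac{1+o(1)}{\log n},\qquad\inf_{\hat r}\sup\mathbb E\,|\hat r-r(L)|=\frac{1+o(1)}{2\log n}.$$

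The faster rate comes from the following replacement for Lemma 1.

**Lemma 13** *Let $0\le W\le1$, $\varepsilon>0$ and $\lambda=r(L)+\varepsilon$. The function $u=\sum_{k\ge0}\lambda^{-k-1}L^k1$ satisfies $\lambda u=1+Lu$ and $0<u\le e^{1/\varepsilon}/\varepsilon$ everywhere.*

**Proof** The series converges uniformly because $\sup|L^k1|\le\|L^{k-1}\|$. Let $t>0$ satisfy $\rho(u\ge t)>0$, and put $F(t)=1+\int_{\{u<t\}}u\,d\rho$. The function $w=u1_{\{u\ge t\}}$ satisfies $Lw\ge(\lambda-F(t)/t)w$. By positivity, $r(L)\ge\lambda-F(t)/t$, that is, $\varepsilon t\le F(t)$.

Let $u^*$ be the nondecreasing rearrangement of $u$ on $(0,1)$. Taking $t=u^*(s)$ gives $\varepsilon u^*(s)\le1+\int_0^su^*$. By Gronwall's inequality, $1+\int u\,d\rho\le e^{1/\varepsilon}$. Finally $\lambda u=1+Lu\le1+\int u\,d\rho$. ■

**Proof [of Theorem 12]** Let $\mathbf J$ be the matrix with all entries $1/n$, and put
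$$\gamma=(\log n)^{-2},\qquad\tau=\frac{(\log n)^6}n,\qquad\varepsilon=\frac1{\log n-8\log\log n},\qquad\tilde r=r(\mathbf K+\tau\mathbf J).$$
For a fixed function $0\le g\le1$, Bernstein's inequality gives, with probability at least $1-1/n$,
$$|(\mathbf Kg)_i-Lg(x_i)|\le\gamma\,Lg(x_i)+C(\log n)^3/n\qquad\text{for all }i,\tag{9}$$
together with the same bound for the constant kernel $1$. Here $g$ is restricted to the sample when a matrix acts on it.

If $r(L)\ge\gamma$, the Krein–Rutman theorem gives $g\ge0$ with $Lg=r(L)g$. Normalize it by $\int g\,d\rho=r(L)$, so that $g\le1$. Its sample mean is at least $\gamma/2$, and (9) gives $(\mathbf K+\tau\mathbf J)g\ge(1-\gamma)r(L)g$. Thus $\tilde r\ge r(L)-\gamma$, which also holds trivially when $r(L)<\gamma$.

Next take $u$ and $\lambda$ from Lemma 13, so that $2\tau\sup u\le1$. Applying (9) to $u/\sup u$ gives
$$(\mathbf K+\tau\mathbf J)u\le(1+\gamma)Lu+1\le(1+\gamma)\lambda u.$$
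Since $u>0$, we get $\tilde r\le r(L)+\varepsilon+2\gamma$. So the estimator $\tilde r-\varepsilon/2$ has error at most $\varepsilon/2+2\gamma$ with probability at least $1-2/n$.

Lemma 13 applied to $\mathbf K$ itself gives a positive vector $u$ with $(\mathbf K+\tau\mathbf J)u\le(r(\mathbf K)+\varepsilon)u$. Hence $r(\mathbf K)\le\tilde r\le r(\mathbf K)+\varepsilon$, and $|r(\mathbf K)-r(L)|\le\varepsilon+2\gamma$ on the same event. This proves both upper bounds.

For the lower bounds, let $X=[0,1]\cup\{*\}$. For $x,y\in[0,1]$ put $W(x,y)=1_{\{y<x\}}$ and $W(x,*)=W(*,y)=1$, and put $W(*,*)=0$. Let $\rho^\theta$ be the mixture of Lebesgue measure and the point mass at $*$, with weights $1-\theta$ and $\theta$. For $\theta=0$ the operator is the Volterra operator, so $r(L)=0$.

For $\theta>0$, let $\lambda>0$ solve $\lambda=\theta(e^{(1-\theta)/\lambda}-1)$. It is an eigenvalue, with eigenfunction $u(*)=1$ and $u(x)=(\theta/\lambda)e^{(1-\theta)x/\lambda}$. Since $\lambda\le1$, we have $\lambda\ge(1-\theta)/\log(1+1/\theta)$. For $\theta=1/(n\log n)$ this is $(1-o(1))/\log n$.

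With probability tending to one the sample avoids $*$, and then $\mathbf K$ is nilpotent. The laws of the sample under $\rho^0$ and $\rho^\theta$ are at total variation distance at most $n\theta\to0$. Both lower bounds follow. ■

## Appendix A. Some Proofs

Let $Z$ be the nilpotent shift on $\mathbb C^N$, given by $Ze_i=e_{i+1}$ for $i<N$ and $Ze_N=0$.

**Proof [of Proposition 7]** We start from a banded matrix with nearly extremal resolvent. We then make its nonzero entries nearly equal in modulus, and pack them into a dense kernel. The packing uses the cyclotomic method of Wilson (1972). The last step resembles the frame construction of Fickus et al. (2012). Fix a small $\delta>0$.

*Step 1: a banded matrix.* For $0<q<1$ and an integer $b$, put $h=(\sum_{k=1}^bq^{2k})^{-1}$ and $v_k=hq^k$ for $1\le k\le b$. Then $\sum_kv_k^2=h$ and $\sum_kv_kq^k=1$. Choose $q$ close to $1$, and then $b$ large, so that
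$$2\log(1/q)\ge(1-\delta)h.$$
The matrix $V=\sum_kv_kZ^k$ is nilpotent. For $w=(q^{-i})_{i\le N}$, the vector $(I-V)w$ vanishes outside its first $b$ coordinates. Hence
$$\|(I-V)^{-1}\|\ge cq^{-N},\tag{10}$$
with $c$ independent of $N$.

*Step 2: equalizing the entries.* Hadamard matrices exist in all orders $2^i12^j$, and the ratios of consecutive such orders tend to $1$. So we can choose orders $n_1,\dots,n_b$ for which the numbers $n_kv_k$ agree within a factor $1+\delta$.

To each unordered pair in $\mathbb Z/(2b+1)$ at cyclic distance $k$, attach the space $\mathbb R^{n_k}$ and an orthogonal multiple of a Hadamard matrix. Let $\mathbb R^M$ be the tensor product of these spaces. For $s\in\mathbb Z$, let $O_s$ act by the attached matrix on each factor whose pair contains the residue of $s$, and by the identity on the other factors.

Put $H=\prod_kn_k^2$. In $O_sO_{s-k}^T$ the factor of the pair $\{s,s-k\}$ cancels. So each row of this matrix has $(H/n_k)^2$ nonzero entries, all of modulus $n_k/H$.

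Let $A^\infty$ be the matrix indexed by $\mathbb Z\times\{1,\dots,M\}$ whose block $(s,s-k)$ is $v_kO_sO_{s-k}^T$ for $1\le k\le b$, all other blocks being zero. For some $\gamma>0$, its nonzero entries have modulus between $\gamma/(1+\delta)$ and $\gamma$. Every row has the same number $\nu$ of them, and their squares sum to $h$. Therefore
$$\nu\gamma^2\le(1+\delta)^2h.\tag{11}$$

*Step 3: a coloring.* Choose an integer $C_2\ge(bM\max_kv_k/\gamma)^2$, and then a multiple $T$ of $2b+1$ with $C_2b/T\le\delta$. Under translation of $s$ by $T$, the nonzero entries of $A^\infty$ fall into $J=TM\nu$ classes.

Let $p\equiv1\pmod J$ be a large prime, and let $\mathcal G$ be the subgroup of $\mathbb F_p^*$ of index $J$. Assign distinct cosets of $\mathcal G$ to the $J$ classes. We construct a map $\phi:\mathbb Z\times\{1,\dots,M\}\to\mathbb F_p$ with $\phi(s+T,i)=\phi(s,i)+1$, such that $\phi(u)-\phi(u')$ lies in the assigned coset whenever $A^\infty_{uu'}\ne0$.

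We use the following consequence of Weil's bound for character sums (Lidl and Niederreiter, 1997, Theorem 5.41). For distinct $a_1,\dots,a_k\in\mathbb F_p$ and any cosets $\mathcal G_1,\dots,\mathcal G_k$, the number of $x$ with $x-a_i\in\mathcal G_i$ for all $i$ is $pJ^{-k}+O(k\sqrt p)$.

Choose the $TM$ values of $\phi$ on $0\le s<T$ one at a time, keeping their differences outside $\{0,\pm1,\pm2\}$. Each class constrains two different values, and we impose its constraint when the later one is chosen. The constraints on a new value have the form above, with each $a_i$ equal to an earlier value plus $0$ or $\pm1$. These $a_i$ are distinct, since $A^\infty$ is strictly block triangular and so has at most one nonzero entry for each pair of indices. For large $p$ a valid choice is therefore always available.

*Step 4: the kernel.* Let $N=M|\mathcal G|(pT+b)$, so that $N\sim p^2/\nu$. Cut $\{1,\dots,N\}$ into $M|\mathcal G|$ segments of length $pT$, each followed by $b$ *junction* indices. The matrix $V$ has no entries between different segments.

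Group the segments into bundles of $M$, indexed by $t\in\mathcal G$. In each bundle, apply $O_s$ to the $M$ coordinates at position $s$, for $0\le s<pT$. This conjugates $V$ orthogonally to a matrix $A$. Within a bundle, $A$ agrees with $A^\infty$, and $A$ has no entries between different bundles. The row and the column of a junction index each have at most $bM$ nonzero entries, of modulus at most $\max_kv_k$.

Give the index $(s,i)$ of bundle $t$ the color $t\phi(s,i)\in\mathbb F_p$. An ordered pair of these colors carries at most one nonzero entry of $A$. Indeed, the difference of the two colors determines the class of the entry and then $t$, and the first color then determines the position. Give each junction index $C_2$ new colors of its own. There are at most $bp/T$ junction indices, so the total number $Q$ of colors is at most $(1+\delta)p$.

Let $S_u$ be the set of colors of the index $u$. Let $\chi_1,\dots,\chi_N$ be distinct Walsh characters on a discrete cube with fewer than $2N$ points. On the product of the color set and this cube, with uniform measure, the functions
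$$\psi_u(a,y)=\sqrt{Q/|S_u|}\;1_{S_u}(a)\,\chi_u(y)$$
are orthonormal. So the real kernel $\sum_{u,u'}A_{uu'}\psi_u(x)\psi_{u'}(x')$ defines an operator unitarily equivalent to $V\oplus0$.

This kernel is bounded by $Q\gamma$. If both colors lie in $\mathbb F_p$, the sum has at most one term. Otherwise it has at most $bM$ terms, each of modulus at most $Q\max_kv_k/\sqrt{C_2}$.

Finally, let $p$ be the largest prime with $p\equiv1\pmod J$ and $(1+\delta)p\gamma\le\sqrt R$. Let $W_0$ be the matrix of values of the kernel, divided by $\sqrt R$. It is nilpotent, its entries lie in $[-1,1]$, and its size is $m\le2QN=O(R^{3/2})$. By the prime number theorem for arithmetic progressions and (11),
$$N\ge(1-o(1))\frac R{(1+\delta)^4h}.$$
By (10), the logarithm of the resolvent norm is at least $\big((1-\delta)(1+\delta)^{-4}-o(1)\big)R/2$. Taking $\delta$ small completes the proof. ■

For smooth kernels the number of points in the construction must be of order $\log n$, so we use a smaller example.

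**Proof [of the lower bound in Theorem 9]** Take a prime $p$ between $\log n$ and $2\log n$, and let $N=p-1$. Let $\chi$ generate the group of multiplicative characters of $\mathbb F_p$. The functions
$$\psi_k(x)=N^{-1/2}\sum_{j\ne0}\chi(j)^ke^{2\pi ijx/p},\qquad1\le k\le N,$$
are orthonormal under the uniform measure. Gauss sums give $|\psi_k|\le\sqrt{p/N}$ for $k<N$, and clearly $|\psi_N|\le\sqrt N$.

The operator with kernel $\sqrt N\psi_1(x-y)$ shifts the $\psi_k$ cyclically and annihilates constants. With $\Psi=(\psi_1,\dots,\psi_N)^T$, this gives
$$|\Psi(x)^TZ\overline{\Psi(y)}|=|\sqrt N\psi_1(x-y)-\psi_1(x)\overline{\psi_N(y)}|\le2\sqrt p.$$
On $\mathbb F_p\times\{0,+,-\}$ put
$$f(x,0)=\Psi(x),\quad f(x,\pm)=\pm e_N,\qquad g(y,0)=Z\overline{\Psi(y)},\quad g(y,\pm)=e_1.$$
The kernel $V_1(a,a')=f(a)^Tg(a')/(2\sqrt p)$ is bounded by $1$. Give the points of type $0,+,-$ the densities $1,1+\xi,1-\xi$ with respect to the uniform measure. The integral of $gf^T$ is then $(Z+2\xi e_1e_N^T)/3$. By (3), the spectral radius is $(2\xi)^{1/N}/(6\sqrt p)$. It is zero for $\xi=0$ and at least $c/\sqrt{\log n}$ for $\xi=1/(2\sqrt n)$.

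To make the kernel real, add an independent uniform coordinate in $\mathbb Z/4$ and set
$$V_2((a,s),(a',s'))=\operatorname{Re}\big(i^{\,s-s'}V_1(a,a')\big).$$
Apart from a zero summand, its operator is half the direct sum of the previous operator and its complex conjugate. Its row and column integrals vanish. It is defined on $m=12p$ points.

To make it smooth, assign to these points disjoint congruent subcubes of $[0,1]^d$, with side of order $m^{-1/d}$. Let $\vartheta_a$ be translates of one rescaled smooth bump, supported in the interiors of the subcubes. For small $c$, the kernel
$$V(x,y)=c\,m^{-\alpha/d}\sum_{a,a'}V_2(a,a')\vartheta_a(x)\vartheta_{a'}(y)$$
lies in $\mathcal W_\alpha$. Let $\rho^\xi$ have density $1\pm\xi$ on the subcubes of type $\pm$ and density $1$ elsewhere. The row and column integrals still vanish. The nonzero eigenvalues are those for $V_2$ multiplied by $c\,m^{1-\alpha/d}\int\vartheta_a^2\,dx$, which is of order $m^{-\alpha/d}$.

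The spectral radii for $\xi=0$ and $\xi=1/(2\sqrt n)$ therefore differ by at least $c(\log n)^{-1/2-\alpha/d}$. The $\chi^2$ divergence between the two distributions is at most $1/(4n)$, so the laws of the sample are at total variation distance at most $1/2$. The two-point inequality completes the proof. ■
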